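\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Minimax Accuracy of Smooth Strongly Convex Federated Learning with I.I.D.\ Data for Every Participation and Data Volume Schedule, up to a Constant per Slot}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Energy-efficient federated learning (FL) with an unmanned aerial vehicle (UAV) controls which users take part in each time slot and how much data each of them uses. In this paper, we characterize the best accuracy that any algorithm can obtain from such a schedule. We assume i.i.d.\ samples, smooth convex sample losses accessed through value and gradient queries, a strongly convex expected loss, and no limit on the model dimension or message length. For every schedule with fresh samples, an explicit scalar recursion gives the minimax excess loss up to a universal constant factor per slot. If every slot has a participant and all nonzero volumes are at least the condition number, the bounds match up to one universal factor in the volumes. No logarithmic factor is lost. The converse holds for all randomized protocols, with or without data reuse. The matching algorithm lets users with large datasets imitate users with small ones, and aggregates the models with signed weights. For stored datasets of unequal sizes and any fixed number of slots, we obtain the minimax rate in closed form under mild lower bounds on the sizes.
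\end{abstract}

\section{Introduction}

Federated learning (FL) trains a shared model on data that stay on user devices \cite{McMahan2017}. These devices hold very different amounts of data, and only some of them are active at a time. When the server is an unmanned aerial vehicle (UAV), each time slot also costs flight and hovering energy, so the users must be scheduled with care \cite{FuShi2022}.

Fu and Ku \cite{FuKu2025} make the data volume of each user a design variable, together with participation, and minimize energy subject to an accuracy constraint. Such a design needs to know what accuracy a given schedule of participants and volumes can deliver. The constraint in \cite{FuKu2025} comes from an analysis of one algorithm, and it involves the volumes only through their ratios. It therefore does not tell how much is gained from larger datasets, or whether another algorithm could do better on the same schedule.

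The tight results that we know of concern identical users who are always active. Works such as \cite{Zhang2013}, \cite{Shamir2014} and \cite{Jordan2019} show that large local datasets reduce the number of rounds. The closest algorithmic result is distributed variance reduction \cite{Lee2015}. With $D$ samples per user and condition number $\kappa\le D^{1-2\delta}/32$, it needs $O(\log(1/\epsilon)/(\delta\log D))$ rounds for accuracy $\epsilon$. The multi-round lower bounds of \cite{Lee2015} and \cite{Arjevani2015} apply to restricted classes of algorithms. Although \cite{Woodworth2018} allows general dependence graphs, its lower bounds use only their depth and size. The minimax rate for a bounded-variance gradient oracle and equal budgets was found, up to logarithms, in \cite{Woodworth2021}, which asks what changes when sample losses are smooth and can be queried repeatedly. Recently, \cite{Novoselov2026} answered this up to logarithms for convex losses with equal budgets, assuming that all samples share a minimizer. None of these results determines the value of an unequal or time-varying schedule.

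This paper determines that value for i.i.d.\ samples, smooth convex sample losses and a strongly convex expected loss, in the black-box model with unrestricted dimension and messages. Theorem~\ref{thm:lower} is a converse for every schedule and every protocol. Theorem~\ref{thm:upper} matches it, up to a universal constant per slot, whenever each slot uses fresh samples. Both are expressed through the recursion \eqref{eq:S}--\eqref{eq:eps}, in which a sample counts only down to the accuracy that its owner had when the sample was used. Theorem~\ref{thm:fleet} solves the recursion for stored datasets. For instance, if $D_1\ge\dots\ge D_K\ge\max\{\kappa,N\}$ and the number of slots $N$ is fixed, then every two slots multiply the optimal error by a factor of order
\[
\sum_{k=1}^K\Big(\frac{\kappa}{D_1+\dots+D_k}\Big)^2,
\]
until the error of centralized learning is reached.

The algorithm builds on variance reduction \cite{Johnson2013}, its streaming and nested forms \cite{Frostig2015}, \cite{Zhou2018}, and multilevel Monte Carlo \cite{Giles2008}. Its new element is a signed aggregation, which lets unequal users in the same slot act as if they had agreed on common reference models. The converse follows the principle of hiding successive parts of the loss from parallel queries \cite{Nemirovski1994}, \cite{Woodworth2021}. It uses nested neighborhoods of the minimizer whose Gaussian uncertainties add up, and a coordinatewise version of the random masking of losses used in \cite{Novoselov2026}.

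\section{System Model and Problem Formulation}

\subsection{System Model}
A UAV without data of its own serves $K$ users (UEs) during $N\ge1$ time slots. Samples $z_1,z_2,\dots$ are drawn independently from an unknown distribution. A \emph{schedule} fixes in advance, for each UE $k$ and slot $n$, the indices of the $D_k[n]\ge0$ samples that the UE may use in that slot. A UE that does not participate has $D_k[n]=0$. This includes the choice $D_k[n]=a_k[n]D_k$ with $a_k[n]\in\{0,1\}$ made in \cite{FuKu2025}, as well as its relaxation to arbitrary volumes.

The schedule is \emph{fresh} if all these index sets are disjoint. In general they may overlap, as they do when a UE reuses a stored dataset. Trajectory, power and energy constraints decide which schedules are feasible. Our results apply to each schedule separately, so we leave these constraints unspecified.

\subsection{Transmission Model}
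Each slot begins with a broadcast from the UAV. Every participating UE then makes at most $Q$ adaptive queries. A query names one of the UE's samples $z$ for this slot and a point $\w\in\mathbb{R}^d$, and returns the loss $f(\w;z)$ and the gradient $\nabla f(\w;z)$. A sample may be queried many times, and queries are the only access to it. Finally, the UEs upload their messages simultaneously. After slot $N$, the UAV outputs a model $\hat\w$.

Messages are error-free and may have any length. All parties have unlimited memory and shared randomness, and they know the schedule and the constants $L,\mu,\Delta$ below. We call any such procedure a \emph{protocol}. Federated averaging with multiple local updates is one example.

\subsection{FL Model}
The global loss is $f_G(\w)=\E_zf(\w;z)$, with gradient $\E_z\nabla f(\w;z)$ and minimizer $\w^*$. We write $\Ex(\w)=f_G(\w)-f_G(\w^*)$ and $\kappa=L/\mu$. An \emph{instance} is a loss and a sample distribution, both unknown to the protocol, that satisfy the following assumptions.

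\begin{assumption}\label{as:sc}
($\mu$-strongly convex). The global loss $f_G$ is $\mu$-strongly convex, with $\mu>0$.
\end{assumption}
\begin{assumption}\label{as:sm}
($L$-smooth). Every $f(\cdot;z)$ is convex and has an $L$-Lipschitz gradient. We take $L\ge3\mu$.
\end{assumption}
\begin{assumption}\label{as:init}
(Bounded initial error and noise). $\Ex(\mathbf{0})\le\Delta$ and $\E_z\|\nabla f(\w^*;z)\|^2\le2L\Delta$.
\end{assumption}

\begin{remark}\label{rem:basic}
Assumption~\ref{as:init} holds if $f\ge0$ and $f_G(\mathbf{0})\le\Delta$, because then $\|\nabla f\|^2\le2Lf$. Assumption~\ref{as:sm} gives the standard inequality \cite{Johnson2013}
\begin{equation}\label{eq:coco}
\E_z\|\nabla f(\w;z)-\nabla f(\w^*;z)\|^2\le2L\,\Ex(\w),\quad\forall\w .
\end{equation}
\end{remark}

\begin{remark}
Without some similarity between UEs, no bound can promise a small error for all schedules. Take the local losses $(w-1)^2/2$ and $(w+1)^2/2$, and never schedule the second UE. Federated averaging with any small learning rate then converges to $1$, whereas $w^*=0$. The step $f_{L,k}(\bar\w^i)\ge f_{L,k}(\w^*)$ in \cite[App.~C]{FuKu2025} fails in this example. We assume a common distribution and do not use the bound of \cite{FuKu2025}.
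\end{remark}

\subsection{Problem Formulation}
We seek the dimension-free minimax excess loss of a schedule,
\begin{equation}
\mathcal{R}=\inf_{Q}\ \sup_{d}\ \inf_{\text{protocols}}\ \sup_{\text{instances}}\E\,\Ex(\hat\w).
\end{equation}
Given a parameter $\gamma>0$, set $\varepsilon[0]=1$ and define, for $n=1,\dots,N$,
\begin{align}
S_n(t)&=\sum_{l<n}\sum_{k=1}^KD_k[l]\,\ind\{\varepsilon_k[l]\le t\},\label{eq:S}\\
\phi_n(D)&=\gamma\int_0^1\frac{\kappa\,dt}{\kappa+D+S_n(t)},\label{eq:phi}\\
\varepsilon_k[n]&=\min\{\varepsilon[n-1],\,\phi_n(D_k[n])\},\qquad\varepsilon[n]=\min_k\varepsilon_k[n].\label{eq:eps}
\end{align}
Let $\Psi(\gamma)=\varepsilon[N]$. Here $\varepsilon_k[n]$ stands for the relative error that UE $k$ can attain in slot $n$. Accordingly, $S_n(t)$ is the volume of earlier data whose owners had attained error $t$ when they used it. Throughout, $\gamma_0=2^{-51}$ and $\gamma_1=2^{17}$. We have not optimized these constants.

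\begin{theorem}\label{thm:lower}
For every schedule and all $L\ge3\mu>0$ and $\Delta>0$, there is $d_0$ with the following property. For every $d\ge d_0$ and every protocol with $Q\le e^{d/(8\kappa)}$, some instance satisfying Assumptions \ref{as:sc}--\ref{as:init} has
\begin{equation}
\E\,\Ex(\hat\w)\ge\frac{\Delta}{150}\,\Psi(\gamma_0).
\end{equation}
In this instance, every sample loss is nonnegative and $\mu$-strongly convex.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:lower}.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:sc}--\ref{as:init}, for every fresh schedule and every $d$, the protocol of Section~\ref{sec:alg} achieves
\begin{equation}
\E\,\Ex(\hat\w)\le4\Delta\,\Psi(\gamma_1)
\end{equation}
with a number of queries that does not depend on $d$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:upper}.
\end{proof}

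\begin{corollary}\label{cor:tight}
There is a universal integer $C$ such that every fresh schedule satisfies
\begin{equation}\label{eq:tight}
C^{-N}\Delta\Psi(1)\le\mathcal{R}\le C^N\Delta\Psi(1).
\end{equation}
Suppose also that every slot has a participant and every nonzero volume is at least $\kappa$. Then the protocol of Section~\ref{sec:alg}, run with the volumes $CD_k[n]$, has expected excess loss at most the value $\mathcal{R}$ of the original schedule.
\end{corollary}
\begin{proof}
The proof is given in Appendix~\ref{app:cor}.
\end{proof}

The constants do not depend on $K$, $\kappa$ or the volumes. For a target accuracy $\epsilon_G$, the constraint $\Delta\Psi(\gamma_0)\le150\epsilon_G$ is thus necessary for every FL algorithm in this model, and $4\Delta\Psi(\gamma_1)\le\epsilon_G$ is sufficient with fresh samples.

\section{Two-Phase Multilevel Learning Design}\label{sec:alg}

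Variance reduction needs many UEs to measure gradients at a common reference model. The UEs in one slot cannot consult each other, and their local models have different accuracies. Waiting for the UAV to select a reference would waste a slot. Instead, a UE with a large dataset also trains several coarse models, each distributed exactly like the model of a smaller UE. These copies link its measurements to those of the smaller UEs.

Use \eqref{eq:S}--\eqref{eq:eps} with $\gamma=\gamma_1$, and let $t_i=4^{-i}$. UE $k$ \emph{reaches level} $i\ge1$ in slot $n$ if $\varepsilon_k[n]\le t_i$. A level is \emph{new} in the first slot in which some UE reaches it, and \emph{old} afterwards. Level $0$ is old from the start. By \eqref{eq:eps}, every UE reaches every old level. For a level $i$ that is new in slot $n$, define
\begin{equation}
\mathcal{U}_i=\{k:\varepsilon_k[n]\le t_i\},\qquad B_i=\min_{k\in\mathcal{U}_i}D_k[n],\qquad b_i=\lfloor B_i/2\rfloor .
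\end{equation}
Then $\phi_n(B_i)\le t_i<\varepsilon[n-1]$. Since $S_n(t)=0$ for $t<\varepsilon[n-1]$, we also have $\phi_n(B_i)\ge\gamma_1\kappa\,\varepsilon[n-1]/(\kappa+B_i)$. Hence
\begin{equation}\label{eq:B}
B_i\ge(\gamma_1-1)\kappa,\qquad b_i\ge B_i/3\ge24\kappa .
\end{equation}

For a finitely supported signed measure $\nu=\sum_j\alpha_j\delta_{\mathbf{y}_j}$ on $\mathbb{R}^d$, write
\[
\nabla f(\nu;z)=\sum_j\alpha_j\nabla f(\mathbf{y}_j;z),\qquad\nabla f_G(\nu)=\E_z\nabla f(\nu;z).
\]
For each old level $i\ge1$, the UAV broadcasts a model $\x_i$, a signed measure $\nu_i$ called the \emph{anchor}, and an estimate $\mathbf{g}_i$ of $\nabla f_G(\nu_i-\nu_{i-1})$. We set $\x_0=\mathbf{0}$ and let $\nu_0$ be the zero measure. In slot $n$, UE $k$ uses $\lfloor D_k[n]/2\rfloor$ samples in Phase I and the other $r_k=\lceil D_k[n]/2\rceil$ samples in Phase II.

\subsection{Phase I: Local Training at Several Levels}
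A \emph{run} with input $(\x,\nu,\mathbf{G})$ on samples $z_0,\dots,z_{b-1}$ starts from $\w^0=\x$ and computes
\begin{equation}
\w^{s+1}=\w^s-\eta_s\big(\nabla f(\w^s;z_s)-\nabla f(\nu;z_s)+\mathbf{G}\big),\qquad\eta_s=\frac{4}{\mu(s+24\kappa)} .
\end{equation}
It returns the average of $\w^0,\dots,\w^{b-1}$ with weights proportional to $s+24\kappa-1$.

\begin{lemma}\label{lem:run}
Fix the input, and let $q=\E_z\|\nabla f(\nu;z)-\nabla f(\w^*;z)\|^2$. Under Assumptions \ref{as:sc} and \ref{as:sm}, the output $\mathbf{y}$ of a run on $b\ge24\kappa$ independent samples satisfies
\begin{equation}
\E\,\Ex(\mathbf{y})\le\frac{24\kappa}{b}\Ex(\x)+\frac{24q}{\mu b}+\frac3\mu\|\mathbf{G}-\nabla f_G(\nu)\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:run}.
\end{proof}

For each new level $i$, let $j(i)$ be the largest $j\ge1$ with $S_n(t_j)\ge B_i$, or $0$ if there is none. Level $j(i)$ is old. Put $\mathbf{G}_j=\mathbf{g}_1+\dots+\mathbf{g}_j$, with $\mathbf{G}_0=\mathbf{0}$. Each UE $k\in\mathcal{U}_i$ divides its Phase I samples into as many disjoint blocks of size $b_i$ as possible. On each block it performs a run with input $(\x_{j(i)},\nu_{j(i)},\mathbf{G}_{j(i)})$. Let $\nu_{k,i}$ be the empirical distribution of the outputs. The same Phase I samples serve all new levels. For an old level $i$, every UE sets $\nu_{k,i}=\nu_i$.

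\subsection{Phase II: Gradient Measurement and Signed Aggregation}
For every level $i\ge1$ that it reaches and every Phase II sample $z$, UE $k$ computes the \emph{level-$i$ measurement}
\begin{equation}\label{eq:meas}
\nabla f(\nu_{k,i}-\nu_{k,i-1};z).
\end{equation}
It uploads the sum of its measurements for each level, together with the outputs of its runs. The UAV sets $\mathbf{g}_i$ to the average of all level-$i$ measurements made so far. For the new levels, in increasing order, it takes $\x_i$ to be the first level-$i$ output of the first UE in $\mathcal{U}_i$ and forms
\begin{equation}\label{eq:anchor}
\nu_i=\nu_{i-1}+\sum_{k\in\mathcal{U}_i}\frac{r_k}{R_i}(\nu_{k,i}-\nu_{k,i-1}),\qquad R_i=\sum_{k\in\mathcal{U}_i}r_k .
\end{equation}
Neither $\x_i$ nor $\nu_i$ changes afterwards. The final output is $\hat\w=\x_I$, where $I\ge0$ is the deepest level reached.

\begin{remark}\label{rem:cost}
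Let $D_\Sigma=\sum_{k,n}D_k[n]$. Since $\Psi(\gamma_1)\ge\kappa/(\kappa+D_\Sigma)$, we have $I\le\log_4(1+D_\Sigma/\kappa)$. An upload contains at most $I(1+D_k[n]/\kappa)$ vectors of $\mathbb{R}^d$. A broadcast contains at most $I(1+D_\Sigma/\kappa)$ vectors, and each sample is queried at most that many times. These costs are polynomial, but they can be much higher than those of federated averaging.
\end{remark}

\section{Stored Datasets and Examples}

\subsection{Closed-Form Accuracy}
Suppose that UE $k$ stores its own $D_k$ samples and may use all of them in every slot, where $D_1\ge\dots\ge D_K\ge1$. Define $m_k=D_k/\kappa$, $W_k=m_1+\dots+m_k$, $W=W_K$, and
\begin{equation}\label{eq:lambda}
\lambda=\sum_{k=1}^K\frac{m_k}{1+m_k}\cdot\frac1{W_k^2},\qquad
e_N=\begin{cases}\lambda^{N/2},&N\text{ even},\\ \lambda^{(N-1)/2}/m_1,&N\text{ odd}.\end{cases}
\end{equation}

\begin{theorem}\label{thm:fleet}
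There is a universal constant $C$ such that, whenever $D_1\ge\kappa$ and $D_K\ge N$,
\begin{equation}
C^{-N}e_N+\frac1{CW}\ \le\ \frac{\mathcal{R}}{\Delta}\ \le\ (CN)^Ne_N+\frac{CN}{W}.
\end{equation}
In particular, $\mathcal{R}=\Theta(\Delta(e_N+1/W))$ for each fixed $N$, uniformly in $K$, $\kappa$ and all such volumes.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:fleet}.
\end{proof}

\subsection{Examples}
In the following, $\asymp$ hides factors that depend only on $N$.

\emph{1) Large and small UEs.} Let $K_L\ge1$ UEs have $m_k=m_L$, and let at least $K_Lm_L/m_S$ further UEs have $m_k=m_S$, where $1\le m_S\le m_L$. Then
\[
\lambda\asymp\frac1{m_L^2}+\frac1{K_Lm_Lm_S}.
\]
With one large UE, the average gain per slot is the geometric mean $\sqrt{m_Lm_S}$. With $m_L/m_S$ large UEs it is already $m_L$, as if every UE were large, no matter how many small UEs there are.

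\emph{2) Order of participation.} Consider two slots, one large UE and $K_S$ small UEs, with volumes as above. If the small UEs use the first slot and the large UE uses the second, then \eqref{eq:tight} gives
\[
\mathcal{R}/\Delta\asymp\frac1{m_Sm_L}+\frac1{m_L+K_Sm_S}.
\]
The reverse order uses the same data but gives $\mathcal{R}/\Delta\asymp1/m_L$ for every $K_S$. More generally, $\Psi$ depends on the last slot only through its largest volume.

\emph{3) Power-law volumes.} Let $D_k=\lceil\kappa\sqrt{K/k}\,\rceil$ with $K\ge2$, so that $W_k\asymp\sqrt{Kk}$. For $N=1,2,3$, Theorem~\ref{thm:fleet} gives $\mathcal{R}/\Delta\asymp K^{-1/2}$, $(\ln K)/K$ and $1/K$, respectively. Two slots therefore miss the centralized rate by a factor of order exactly $\ln K$, and three slots attain it.

\section{Conclusion}
For smooth strongly convex FL with i.i.d.\ fresh samples in the black-box model, one recursion determines the minimax accuracy of every participation and data volume schedule up to a constant per slot. Three questions remain open. First, when the volumes are of order $\kappa$ or smaller and $N$ is large, a constant per slot is too coarse to identify the convergence rate. Second, for stored data our protocol splits each dataset across the slots, which costs the factors of $N$ in Theorem~\ref{thm:fleet}. Third, we have not minimized the costs in Remark~\ref{rem:cost}, so our protocol is not claimed to minimize energy.

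\appendices

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}

Use \eqref{eq:S}--\eqref{eq:eps} with $\gamma=\gamma_0$. Let $\rho=2^{-24}$, $\tau_i=\rho^i$ and $p=3/\kappa\le1$, and note that $\gamma_0=\rho^2/8$. Since $0<\varepsilon_k[n]\le\gamma_0$, each pair $(k,n)$ has a unique \emph{depth} $\ell\ge1$ with
\begin{equation}\label{eq:depth}
\tau_{\ell+2}\le\varepsilon_k[n]<\tau_{\ell+1}.
\end{equation}
By \eqref{eq:eps}, the depth of a pair is at least that of every pair in an earlier slot. Let $J$ be the largest depth plus one, so that $\tau_J>\Psi(\gamma_0)$. All limits below are for $d\to\infty$ with the schedule and $\kappa$ fixed, and they are uniform over protocols.

We use one Gaussian estimate. Let $X_1,\dots,X_q$ be independent Gaussians with variances at least $v$, and let $a_1,\dots,a_q$ be constants. Then $\E e^{-4(X_j-a_j)^2/v}\le(1+8)^{-1/2}$, so Markov's inequality gives
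\begin{equation}\label{eq:ball}
\Pr\Big[\sum_{j=1}^q(X_j-a_j)^2\le r\Big]\le e^{4r/v}\,3^{-q}.
\end{equation}

\emph{Step 1: a random instance.}
Draw independent vectors $\theta_i$ ($0\le i\le J$) and $\zeta_i$ ($1\le i\le J$) with law $\mathcal{N}(0,\tau_i\mathbf{I}/d)$. They define the instance. Put
\[
\bar\theta=\sum_{i=0}^J\theta_i,\qquad c_i=\bar\theta+\zeta_i .
\]
A sample is $z=(P,s_0,\dots,s_J)$. Here $P$ is a diagonal \emph{mask} with Bernoulli$(p)$ entries, and $s_i=\theta_i+\xi_i$ with $\xi_i\sim\mathcal{N}(0,\tau_i\mathbf{I}/d)$. All mask entries and all $\xi_i$ are independent. Write $\langle u,v\rangle_P=u^TPv/p$ and $\|u\|_P^2=\langle u,u\rangle_P$.

Call $z$ \emph{regular} if $\|s_i\|_P\le2\sqrt{\tau_i}$ and $\|\zeta_i\|_P\le2\sqrt{\tau_i}$ for $1\le i\le J$. By the law of large numbers, $\|s_i\|_P^2\to2\tau_i$ and $\|\zeta_i\|_P^2\to\tau_i$ in probability. Hence a sample is regular with probability tending to one, over the instance and the sample.

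Fix a $C^2$ function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1,\infty)$, with $|\chi'|\le5/2$ and $|\chi''|\le11$. The polynomial $1-10y^3+15y^4-6y^5$, rescaled from $[0,1]$ to $[1/4,1]$, provides one. With $A=256$, define
\begin{equation}\label{eq:h}
h_\ell(\w;z)=\frac12\|\w\|^2+\frac12\|\w-2s_0\|_P^2+1-2\sum_{i=1}^{\ell}\chi\Big(\frac{\|\w-c_i\|_P^2}{A^2\tau_i}\Big)\langle s_i,\w-c_i\rangle_P .
\end{equation}
Let $h=h_J$ for regular samples and $h=h_0$ for the others, and let $h_G=\E_zh$.

\emph{Step 2: the assumptions hold.}
The Hessian of $u\mapsto\chi(\|u\|^2/r^2)\langle s,u\rangle$ is
\[
\frac{4\chi''}{r^4}\langle s,u\rangle uu^T+\frac{2\chi'}{r^2}\big(\langle s,u\rangle\mathbf{I}+us^T+su^T\big).
\]
It vanishes unless $r/2\le\|u\|\le r$, and its norm is at most $59\|s\|/r$. For a regular sample, apply this with $u=P(\w-c_i)/\sqrt p$, $s=Ps_i/\sqrt p$ and $r=A\sqrt{\tau_i}$. Since $2\cdot59\cdot2/A<1$, the Hessian of the $i$th term of \eqref{eq:h}, including its factor $2$, lies between $-P/p$ and $P/p$. It vanishes unless
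\[
126\sqrt{\tau_i}\le\|\w-\bar\theta\|_P\le258\sqrt{\tau_i}.
\]
These regions are disjoint for different $i$. Therefore, for all samples,
\[
\mathbf{I}\preceq\nabla^2h\preceq(1+2/p)\mathbf{I}\preceq\kappa\mathbf{I}.
\]

For a regular sample, the $i$th term has absolute value at most $4A\tau_i$, and $\sum_{i\ge1}4A\tau_i\le1$. Thus $h\ge0$ and $h_G(\mathbf{0})\le2(\|\theta_0\|^2+1)+2$. This is at most $8$ on the event $\|\theta_0\|^2\le2$, whose probability tends to one. On that event, Remark~\ref{rem:basic} shows that
\begin{equation}\label{eq:scale}
f(\w;z)=\frac\Delta8\,h\big(\sqrt{8\mu/\Delta}\,\w;z\big)
\end{equation}
satisfies Assumptions \ref{as:sc}--\ref{as:init}. A protocol for $f$ is, after rescaling, a protocol for $h$, so we work with $h$.

For a regular sample, every cutoff in \eqref{eq:h} equals one near $\bar\theta$. Hence
\[
\nabla h(\bar\theta;z)=\bar\theta+\frac Pp\Big(\bar\theta-2\sum_{i=0}^Js_i\Big)+2\,\ind\{z\text{ is not regular}\}\,\frac Pp\sum_{i=1}^Js_i .
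\]
Given the instance, the first two terms together have mean zero. Also, $\E\|p^{-1}P\sum_{i\ge1}s_i\|^2\le1/p$. The Cauchy--Schwarz inequality now gives $\E\|\nabla h_G(\bar\theta)\|\to0$. By strong convexity, the minimizer $\w^*$ of $h_G$ satisfies
\begin{equation}\label{eq:min}
\|\w^*-\bar\theta\|\to0\quad\text{in probability}.
\end{equation}

\emph{Step 3: what a UE can know.}
Consider the \emph{truncated execution}, in which all queries of a pair of depth $\ell$ are answered from $h_\ell$. Fix a pair $(k,n)$ of depth $\ell$. For $0\le i\le\ell$, let $Z_i$ consist of its own samples and the samples of all pairs of depth at least $i$ in earlier slots. The indices in $Z_i$ are not random.

Let $\mathcal{F}$ be generated by the protocol's randomness, all masks, the centers $c_1,\dots,c_\ell$, and the vectors $Ps_i$ of the samples in $Z_i$ for $0\le i\le\ell$. In the truncated execution, every query of $(k,n)$ is $\mathcal{F}$-measurable.

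Let $n_{i,x}$ be the number of samples in $Z_i$ with $P_{xx}=1$. Given the masks and the vectors $Ps_i$ above, coordinate $x$ of $\bar\theta$ has variance $u_x/d$, where
\[
u_x=\sum_{i=0}^\ell\frac{\tau_i}{1+n_{i,x}}+\sum_{i=\ell+1}^J\tau_i .
\]
The centers are further observations of $\bar\theta$ with independent Gaussian noise. Given $\mathcal{F}$, the coordinates of $\bar\theta$ are thus independent Gaussians with variances $v_x/d$, where
\begin{equation}\label{eq:post}
\frac1{v_x}=\frac1{u_x}+\sum_{i=1}^\ell\frac1{\tau_i}\le\frac1{u_x}+\frac2{\tau_\ell}.
\end{equation}

Put $\bar n_i=2+p|Z_i|$ and $U=\sum_{i=0}^\ell\tau_i/\bar n_i$. By \eqref{eq:depth}, $|Z_i|\le D_k[n]+S_n(t)$ for all $t\ge\tau_{i+1}$. Integrating over the intervals $[\tau_{i+1},\tau_i]$ gives
\begin{equation}\label{eq:U}
U\ge\frac13\int_{\tau_{\ell+1}}^1\frac{\kappa\,dt}{\kappa+D_k[n]+S_n(t)}\ge\frac13\Big(\frac{\varepsilon_k[n]}{\gamma_0}-\tau_{\ell+1}\Big)\ge\frac{8\tau_\ell-\tau_{\ell+1}}3\ge2\tau_\ell .
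\end{equation}

\emph{Step 4: no query reaches a deeper term.}
Fix a sample of $(k,n)$ with mask $P$. Call coordinate $x$ \emph{good} if $P_{xx}=1$ and $u_x\ge\tau_\ell$. By the Cauchy--Schwarz inequality,
\[
U^2\le u_x\sum_{i=0}^\ell\frac{\tau_i(1+n_{i,x})}{\bar n_i^2}.
\]
Given $P_{xx}=1$, we have $\E[1+n_{i,x}]\le\bar n_i$, so the last sum has conditional mean at most $U$. By Markov's inequality and \eqref{eq:U}, $x$ is good with probability at least $p/2$. These events depend only on the masks and are independent over $x$. By the Chernoff bound, there are at least $pd/4$ good coordinates, except with probability $e^{-pd/16}$. With probability tending to one, this holds for every pair and each of its samples. Condition on such masks.

Call a query of $(k,n)$ at $\w$ to a sample with mask $P$ \emph{deep} if $\|\w-\bar\theta\|_P\le2A\sqrt{\tau_{\ell+1}}$. For a deep query, the sum of $(w_x-\bar\theta_x)^2$ over the good coordinates is at most $p\tau_\ell/64$. By \eqref{eq:post}, $v_x\ge\tau_\ell/3$ on these coordinates. Applying \eqref{eq:ball} given $\mathcal{F}$, each query is deep with probability at most
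\[
e^{3pd/16}\,3^{-pd/4}\le e^{-pd/16}=e^{-3d/(16\kappa)} .
\]
There are at most $KNe^{d/(8\kappa)}$ queries. Hence, with probability tending to one, the truncated execution has no deep query and all scheduled samples are regular.

On this event, the terms of $h_J$ with $i>\ell$ vanish near every query of a pair of depth $\ell$, because the $i$th term is supported in $\{\|\w-\bar\theta\|_P\le258\sqrt{\tau_i}\}$. By induction over the queries, the true and truncated executions coincide.

\emph{Step 5: the output.}
The output of the truncated execution is determined by the protocol's randomness, the masks, and the vectors $c_i$ and $Ps_i$ with $i<J$. Given all of these, \eqref{eq:post} holds with $\ell=J-1$ and $u_x\ge\tau_J$, so $v_x\ge\tau_J/2$. By \eqref{eq:ball}, this output has squared distance more than $\tau_J/8$ from $\bar\theta$, except with probability $(e/3)^d$.

Combine this with Step 4 and \eqref{eq:min}. With probability tending to one, $\|\theta_0\|^2\le2$ and the true output satisfies
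\[
h_G(\hat\w)-h_G(\w^*)\ge\tfrac12\|\hat\w-\w^*\|^2\ge\tau_J/18 .
\]
By \eqref{eq:scale} and averaging over the instances with $\|\theta_0\|^2\le2$, one of them has expected excess loss at least $(1-o(1))\Delta\tau_J/144$. Since $\tau_J>\Psi(\gamma_0)$, the theorem follows.

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\setcounter{equation}{0}
\renewcommand\theequation{B.\arabic{equation}}

For a random signed measure $\sigma$, let $\|\sigma\|_\nabla^2=\E\|\nabla f(\sigma;z)\|^2$, where $z$ is an independent test sample and the expectation covers both $\sigma$ and $z$. This is a seminorm. Write $\delta_*=\delta_{\w^*}$. We prove by induction over the slots that every level $i$ that is reached satisfies
\begin{equation}\label{eq:ind}
\E\,\Ex(\x_i)\le\Delta t_i,\qquad\|\nu_{k,i}-\delta_*\|_\nabla^2\le2L\Delta t_i,\qquad\|\nu_i-\delta_*\|_\nabla^2\le2L\Delta t_i ,
\end{equation}
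where the middle bound refers to every $\nu_{k,i}$ formed by the protocol. This proves the theorem, since $t_{I+1}<\Psi(\gamma_1)$. For $i=0$, \eqref{eq:ind} is Assumption~\ref{as:init}. Fix a slot $n$ and assume \eqref{eq:ind} for all old levels.

\emph{Step 1: the broadcast gradients.}
Let $j$ be an old level. For $1\le l\le j$, let $V_l$ be the number of level-$l$ measurements made before slot $n$. Then $V_l\ge S_n(t_l)/2>0$. Write $\sigma_{z,l}$ for the signed measure used with sample $z$ in \eqref{eq:meas}.

Within each slot in which level $l$ is measured, the average of $\sigma_{z,l}$ over the measurements equals $\nu_l-\nu_{l-1}$. This is \eqref{eq:anchor} in the slot in which $l$ is new, and it holds term by term afterwards. Since $\nu_0=0$,
\[
\mathbf{G}_j-\nabla f_G(\nu_j)=\sum_z\sum_l\frac{\nabla f(\sigma_{z,l};z)-\nabla f_G(\sigma_{z,l})}{V_l},
\]
where the inner sum is over the levels $l\le j$ measured with $z$.

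Order the samples by slot, with Phase I before Phase II. The measures $\sigma_{z,l}$ depend only on samples that precede $z$, and the schedule is fresh. Hence the inner sums are martingale differences. By \eqref{eq:ind}, $\|\sigma_{z,l}\|_\nabla\le3\sqrt{2L\Delta t_l}$. For $l\le l'$, exactly $V_{l'}$ samples are measured at both levels. Expanding the squares gives
\begin{equation}\label{eq:G}
\E\|\mathbf{G}_j-\nabla f_G(\nu_j)\|^2\le18L\Delta\sum_{l,l'=1}^j\frac{\sqrt{t_lt_{l'}}}{V_{\min\{l,l'\}}}\le54L\Delta\sum_{l=1}^j\frac{t_l}{V_l}\le108L\Delta\sum_{l=1}^j\frac{t_l}{S_n(t_l)} .
\end{equation}

\emph{Step 2: a single run.}
Let $i$ be a new level, let $j=j(i)$, and let $\mathbf{y}$ be the output of a level-$i$ run. Apply Lemma~\ref{lem:run} conditionally on the earlier slots. With \eqref{eq:B}, \eqref{eq:ind} and \eqref{eq:G}, this yields
\[
\E\,\Ex(\mathbf{y})\le216\Delta\frac{\kappa t_j}{B_i}+324\Delta\sum_{l=1}^j\frac{\kappa t_l}{S_n(t_l)} .
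\]
By the choice of $j$ and since $\kappa\le B_i$, the denominator $\kappa+B_i+S_n(t)$ is at most $3B_i$ on $[0,t_{j+1}]$. It is at most $3S_n(t_l)$ on $[t_{l+1},t_l]$ for $1\le l\le j$. Therefore
\[
\frac{\phi_n(B_i)}{\gamma_1}\ge\frac{\kappa t_j}{12B_i}+\sum_{l=1}^j\frac{\kappa t_l}{4S_n(t_l)} .
\]
With $\beta=1/50\ge2592/\gamma_1$, we obtain
\begin{equation}\label{eq:y}
\E\,\Ex(\mathbf{y})\le\beta\Delta\phi_n(B_i)\le\beta\Delta t_i .
\end{equation}
This proves the first bound in \eqref{eq:ind}. By \eqref{eq:coco} and the triangle inequality,
\begin{equation}\label{eq:cloud}
\|\nu_{k,i}-\delta_*\|_\nabla^2\le2L\beta\Delta t_i,\quad\forall k\in\mathcal{U}_i ,
\end{equation}
which proves the second.

\emph{Step 3: the signed anchors.}
Let $a$ be the smallest new level, and now let $j\ge a$ be any new level. We have $\mathcal{U}_a\supseteq\dots\supseteq\mathcal{U}_j$ and $B_a\le\dots\le B_j$. Put $\omega_{k,i}=r_k/R_i$ for $k\in\mathcal{U}_i$, and $\omega_{k,i}=0$ otherwise. Since $\nu_{k,a-1}=\nu_{a-1}$, summing \eqref{eq:anchor} gives
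\begin{equation}\label{eq:split}
\nu_j=\sum_{k\in\mathcal{U}_j}\omega_{k,j}\nu_{k,j}+\sigma,\qquad\sigma=\sum_{i=a}^{j-1}\sum_{k\in\mathcal{U}_i}(\omega_{k,i}-\omega_{k,i+1})\nu_{k,i}.
\end{equation}
The measure $\sigma$ is supported on coarse models. We show that its terms cancel to the accuracy of level $j$.

Condition on the earlier slots and on the test sample $z$. All level-$i$ runs have the same input and block size, so their outputs have the same conditional law. Hence the conditional mean of $\nabla f(\nu_{k,i};z)$ does not depend on $k$. Let $X_{k,i}$ be $\nabla f(\nu_{k,i};z)$ minus this mean. For each $i$, the coefficients of $\sigma$ sum to zero over $k$. Thus
\begin{equation}\label{eq:X}
\nabla f(\sigma;z)=\sum_{k\in\mathcal{U}_a}\ \sum_{a\le i<j:\ k\in\mathcal{U}_i}(\omega_{k,i}-\omega_{k,i+1})X_{k,i},
\end{equation}
and the inner sums are conditionally independent and centered.

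UE $k\in\mathcal{U}_i$ performs at least $\lfloor D_k[n]/2\rfloor/(2b_i)\ge r_k/(2B_i)$ conditionally independent runs at level $i$. By \eqref{eq:phi}, $B\phi_n(B)$ is nondecreasing in $B$. Together with \eqref{eq:coco} and \eqref{eq:y}, this gives
\begin{equation}\label{eq:varX}
\E\|X_{k,i}\|^2\le\frac{2B_i}{r_k}\cdot2L\beta\Delta\phi_n(B_i)\le\frac{4L\beta\Delta B_jt_j}{r_k}.
\end{equation}
Let $i(k)$ be the largest $i\le j$ with $k\in\mathcal{U}_i$. The sequence $\omega_{k,a},\dots,\omega_{k,j}$ is nondecreasing up to $i(k)$ and zero afterwards. Its total variation is therefore at most $2r_k/R_{i(k)}$. Moreover,
\[
\sum_{k\in\mathcal{U}_a}\frac{r_k}{R_{i(k)}^2}=\frac1{R_j}+\sum_{i=a}^{j-1}\frac{R_i-R_{i+1}}{R_i^2}\le\frac2{R_j}\le\frac4{B_j}.
\]
Applying Minkowski's inequality and \eqref{eq:varX} to each inner sum of \eqref{eq:X}, we get
\[
\|\sigma\|_\nabla^2\le\sum_{k\in\mathcal{U}_a}\frac{4r_k^2}{R_{i(k)}^2}\cdot\frac{4L\beta\Delta B_jt_j}{r_k}\le64L\beta\Delta t_j .
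\]
Finally, \eqref{eq:cloud} and \eqref{eq:split} yield
\[
\|\nu_j-\delta_*\|_\nabla^2\le(1+\sqrt{32})^2\beta\cdot2L\Delta t_j\le2L\Delta t_j .
\]
This is the third bound in \eqref{eq:ind}, and the induction is complete.

\section{Proof of Lemma \ref{lem:run}}\label{app:run}
\setcounter{equation}{0}
\renewcommand\theequation{C.\arabic{equation}}

We use the weighted averaging argument of \cite{Lacoste2012}. Let $\mathbf{e}=\mathbf{G}-\nabla f_G(\nu)$, $d_s=\E\|\w^s-\w^*\|^2$ and $E_s=\E\,\Ex(\w^s)$. The update direction equals
\[
\big[\nabla f(\w^s;z_s)-\nabla f(\w^*;z_s)\big]-\big[\nabla f(\nu;z_s)-\nabla f(\w^*;z_s)-\nabla f_G(\nu)\big]+\mathbf{e}.
\]
The second bracket is centered. Hence the direction has conditional mean $\nabla f_G(\w^s)+\mathbf{e}$ and, by \eqref{eq:coco}, second moment at most $6LE_s+3q+3\|\mathbf{e}\|^2$. For every $\w$,
\[
\langle\nabla f_G(\w),\w-\w^*\rangle\ge\Ex(\w)+\frac\mu2\|\w-\w^*\|^2,\qquad2|\langle\mathbf{e},\w-\w^*\rangle|\le\frac\mu2\|\w-\w^*\|^2+\frac2\mu\|\mathbf{e}\|^2 .
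\]
Since $\eta_s\le1/(6L)$, it follows that
\[
d_{s+1}\le\Big(1-\frac{\mu\eta_s}2\Big)d_s-\eta_sE_s+3\eta_s^2q+\frac{3\eta_s}\mu\|\mathbf{e}\|^2 .
\]
Put $u_s=s+24\kappa$ and multiply by $(u_s-1)/\eta_s$ to obtain
\[
(u_s-1)E_s\le\frac\mu4\big[(u_s-1)(u_s-2)d_s-u_s(u_s-1)d_{s+1}\big]+\frac{12q}\mu+\frac{3(u_s-1)}\mu\|\mathbf{e}\|^2 .
\]
The bracket telescopes over $s=0,\dots,b-1$. We have $\sum_s(u_s-1)\ge b^2/2$ and $d_0\le2\Ex(\x)/\mu$. By Jensen's inequality,
\[
\E\,\Ex(\mathbf{y})\le\Big(\frac{24\kappa}b\Big)^2\Ex(\x)+\frac{24q}{\mu b}+\frac3\mu\|\mathbf{e}\|^2 .
\]
The lemma follows because $b\ge24\kappa$.

\section{Proof of Corollary \ref{cor:tight}}\label{app:cor}
\setcounter{equation}{0}
\renewcommand\theequation{D.\arabic{equation}}

Let $\gamma'=\alpha\gamma$ with $\alpha\ge1$, and mark the quantities for $\gamma'$ with a prime. We claim that $\varepsilon'_k[n]\le\alpha^n\varepsilon_k[n]$. If this holds before slot $n$, then $S'_n(t)\ge S_n(t/\alpha^{n-1})$. A change of variable in \eqref{eq:phi} gives $\phi'_n\le\alpha^n\phi_n$, which proves the claim for slot $n$. Thus
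\begin{equation}\label{eq:comp}
\Psi(\gamma_0)\ge\gamma_0^N\Psi(1),\qquad\Psi(\gamma_1)\le\gamma_1^N\Psi(1),
\end{equation}
and \eqref{eq:tight} follows from Theorems \ref{thm:lower} and \ref{thm:upper} with $C=1200\gamma_1/\gamma_0$.

For the second statement, let primes refer to $\gamma_1$ and the volumes $CD_k[n]$. Let unprimed quantities refer to $\gamma_0$ and the original volumes. Suppose that $\varepsilon'_k[l]\le\varepsilon_k[l]$ for all participants of the slots $l<n$. Then $S'_n\ge CS_n$. For $D\ge\kappa$, we have $\kappa+CD+CS_n\ge C(\kappa+D+S_n)/2$, so
\[
\phi'_n(CD)\le\phi_n(D)/600 .
\]
In every slot, the minimum over $k$ in \eqref{eq:eps} is attained by the largest participant. Hence the hypothesis extends to slot $n$. Since $\phi_1\le\gamma_0<1$, we have $\varepsilon[N]=\min_n\phi_n(\max_kD_k[n])$, and therefore $\varepsilon'[N]\le\varepsilon[N]/600$. The expected excess loss is at most $4\Delta\varepsilon'[N]\le\Delta\varepsilon[N]/150\le\mathcal{R}$.

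\section{Proof of Theorem \ref{thm:fleet}}\label{app:fleet}
\setcounter{equation}{0}
\renewcommand\theequation{E.\arabic{equation}}

Consider the recursion with $D_k[n]=D_k$ and $m_1\ge1$. Let $c=1+m_1$, $W_0=0$, $y_0=1$ and $y_n=\phi_n(D_1)$, so that $\varepsilon[n]=\min\{\varepsilon[n-1],y_n\}$. The first term of \eqref{eq:lambda} and the bound $m_k/W_k^2\le1/W_{k-1}-1/W_k$ for $k\ge2$ give
\begin{equation}\label{eq:lam}
\frac1{2m_1^2}\le\lambda\le\frac2{m_1}.
\end{equation}
For $a>0$, let $\psi_a(t)=\sum_km_k\ind\{a/(1+m_k)\le t\}$. Summation by parts yields
\begin{equation}\label{eq:parts}
\int_0^\infty\Big(\frac1{c+\psi_a(t)}-\frac1{c+W}\Big)dt=\sum_{k=1}^K\frac{a\,m_k/(1+m_k)}{(c+W_{k-1})(c+W_k)}\in\Big[\frac{a\lambda}9,\,a\lambda\Big],
\end{equation}
because $W_k\le c+W_{k-1}\le c+W_k\le3W_k$. The integrand vanishes for $t\ge a$.

\emph{Lower bound.}
Take $\gamma=1$. Since $S_n$ vanishes below $\varepsilon[n-1]$, we have $\varepsilon_k[n]\ge\varepsilon[n-1]/(1+m_k)$. Let $n\ge2$ and $a=\varepsilon[n-2]$. For $t<a$, only slot $n-1$ contributes to $S_n(t)$, so $S_n(t)\le\kappa\psi_a(t)$. By \eqref{eq:parts}, $y_n\ge a\lambda/9$. By \eqref{eq:lam}, $\varepsilon[n-1]\ge a/(2m_1)\ge a\lambda/4$. Hence $\varepsilon[n]\ge\lambda\varepsilon[n-2]/9$. Starting from $\varepsilon[0]=1$ and $\varepsilon[1]\ge1/(2m_1)$, we get $\Psi(1)\ge3^{-N}e_N$.

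Theorem~\ref{thm:lower} allows data reuse, so with \eqref{eq:comp} it gives $\mathcal{R}\ge\Delta(\gamma_0/3)^Ne_N/150$. Moreover, a single UE holding all samples can simulate any protocol in one slot. Applying Theorem~\ref{thm:lower} to that schedule gives $\mathcal{R}\ge\Delta\gamma_0/(300W)$. The average of these two bounds is the claimed lower bound.

\emph{Upper bound.}
Take $\gamma=\gamma_1$ and $n\ge2$. Split the integral defining $\phi_{n-1}(D_k)$ at $\varepsilon[n-2]$. For $\varepsilon[n-2]<t\le1$, we have $S_{n-1}(t)\ge D_1$; this range is empty when $n=2$. On this range the integrand is at most twice that of $y_{n-1}$. Therefore
\[
\varepsilon_k[n-1]\le\frac a{1+m_k}+2y_{n-1},\qquad a=\gamma\,\varepsilon[n-2]\le\gamma y_{n-2}.
\]
It follows that $S_n(t)\ge\kappa\psi_a(t-2y_{n-1})$, and \eqref{eq:parts} gives
\[
y_n\le\frac{2\gamma}{m_1}y_{n-1}+\gamma^2\lambda y_{n-2}+\frac\gamma W .
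\]
We have $y_0=e_0$, $y_1\le\gamma e_1$ and $\lambda e_{n-2}=e_n$. By \eqref{eq:lam}, $e_{n-1}/m_1\le2e_n$. If $m_1\ge8\gamma^2$, then $2\gamma/m_1+\gamma^2\lambda\le1/2$, and induction on $n$ shows that
\begin{equation}\label{eq:fresh}
\Psi(\gamma_1)\le y_N\le(5\gamma)^Ne_N+\frac{2\gamma}W .
\end{equation}

Now split each stored dataset into $N$ disjoint batches of size $D'_k=\lfloor D_k/N\rfloor\ge D_k/(2N)$. This gives a fresh schedule with $e'_N\le(2N)^Ne_N$ and $W'\ge W/(2N)$. If $m'_1\ge8\gamma^2$, then Theorem~\ref{thm:upper} and \eqref{eq:fresh}, applied to this schedule, give
\[
\mathcal{R}\le4\Delta\Big((10\gamma N)^Ne_N+\frac{4\gamma N}W\Big).
\]
Otherwise $m_1<16\gamma^2N$, and \eqref{eq:lam} gives $e_N\ge(\sqrt2\,m_1)^{-N}\ge(23\gamma^2N)^{-N}$. In that case the output $\hat\w=\mathbf{0}$ already satisfies the claimed bound.

\end{document}
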